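# CERTIFYING GRADIENT CORESETS AFTER ARBITRARY SUPPORT SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset optimized in a Gaussian sketch tends to look better in that sketch than it is. For least-squares weights on a fixed support, the sketch-to-exact squared-norm ratio is known to be a scaled product of chi-square and beta variables. We determine its law when the support is also chosen from the sketch, by minimization over a finite, generally nonconvex, union of polyhedral families. Each integer moment of the norm ratio is the fixed-vector moment times a weighted probability that the choice survives the deletion of sketch directions orthogonal to its residual. This identity contains the fixed-support law and gives necessary and sufficient conditions for accuracy and coverage. It persists as an inequality for every support selector, including greedy ones. The result is a finite-sample certificate that needs neither fresh rows nor a correction for the number of supports. For minimizing selectors we find the exact worst-case law behind a single rerun, which is again a chi-square–beta product. With unregularized weights, the certificate adapts to the optimism that the search actually causes, optimally up to an iterated logarithm.

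## 1 Introduction

Gradient matching looks for a few weighted examples whose combined gradient is close to a target (Killamsetty et al., 2021). At scale, gradients are compared through a random projection (Xia et al., 2024). One would like to use the same projection to bound the true error of the chosen coreset.

*Post-Selection Certification of Gradient Coresets* (Anonymous, 2026; henceforth PSC) solves this problem for unconstrained least squares on one fixed $k$-dimensional affine family. With an $m$-row Gaussian sketch $P$, its Theorem 3.1 states that the fitted residual $\widehat v$ satisfies

$$
T_{m,k}:=\frac{m\|P\widehat v\|^2}{\|\widehat v\|^2}\overset d=XB,\qquad X\sim\chi^2_{m-k},\quad B\sim\mathrm{Beta}\Big(\frac{m-k+1}2,\frac k2\Big),\quad X\perp B, \tag{1}
$$

where $B=1$ if $k=0$. Its Theorem 3.2 deduces that distortion vanishes for $k=o(m)$, while uncorrected coverage needs $k=o(\sqrt m)$.

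A coreset algorithm, however, also chooses the support. For a search over $M$ supports, PSC offers simultaneous bounds, whose relative cost is of order $\sqrt{\log M/m}$ under equal risk allocation, or an audit with fresh rows. Degrees-of-freedom corrections for convex estimators (Bellec, 2023) do not apply, because the selected residual jumps when the winning support changes.

We measure the effect of the search by an experiment on the sketch already in hand. Delete a few random sketch directions orthogonal to the sketched residual, and run the selector again. The winner's fit and objective value stay the same, while its competitors can only improve. A choice that survives many deletions is unlikely to owe much to sketch noise, and Gaussian symmetry makes this statement exact.

The paper has three main results:

1. An exact law after support search, which contains (1), and threshold criteria that are necessary and sufficient (Theorems 3.1 and 3.2).
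2. A same-sketch certificate for every support selector, with a sharp calibration for minimizers (Theorems 4.1 and 4.2).
3. Nearly matching upper and lower bounds on the price of certification, in terms of the actual optimism of the search (Section 4.2).

Appendix A contains all proofs.

## 2 The search space and what the sketch reveals

Let $G$ hold the candidate gradients and let $g_{\mathcal V}\in\mathbb R^d$ be the target. A support $S$ with weights $w$ has residual $v=g_{\mathcal V}-G_Sw$. We work with $A=\sqrt m\,P$, whose entries are independent $N(0,1)$. The symbols $\mathbb P_n$ and $\mathbb E_n$ refer to the same problem with an $n$-row standard Gaussian matrix. Our certificates read the sketch only through $AG$ and $Ag_{\mathcal V}$.

**Cells.** A *menu* is a list of cells $(F_i,\psi_i)$, $1\le i\le M$, fixed before sketching. Here $F_i\subset\mathbb R^d$ is an affine subspace of dimension $k_i$ with $0\notin F_i$. The penalty $\psi_i$ is a convex polynomial of degree at most two on $F_i$. We assume $k:=\max_i k_i<m$ and place no restriction on $M$ or $d$. The fit of cell $i$ is

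$$
v_i(A)=\operatorname*{arg\,min}_{v\in F_i}\ \|Av\|^2+\psi_i(v).
$$

With more than $k$ rows, $A$ is almost surely injective on $\operatorname{span}F_i$. The fit is then unique and $Av_i(A)\ne0$.

A cell typically records a support together with its active weight constraints. This covers nonnegative, capped and simplex weights, with ridge or $\ell_1$ penalties. A coreset with preset or quantized weights is a cell of dimension zero. The menu is never enumerated.

**Selectors.** A *selector* is any fixed measurable rule $\mathsf s$ that assigns a cell to each matrix with more than $k$ rows. Examples are matching pursuit, facility location and swap search, each followed by a refit. A randomized rule is handled by conditioning on its seed. Write

$$
I=\mathsf s(A),\qquad \widehat v=v_I(A),\qquad R=\|\widehat v\|^2,\qquad T=\|A\widehat v\|^2/R .
$$

A *certificate* at risk $\delta$ is a statistic $U$ with $\mathbb P\{R\le U\}\ge1-\delta$.

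**Minimizing selectors.** Fix closed feasible sets $C_i\subset F_i$. Call cell $i$ *optimal* for $A$ if $v_i(A)\in C_i$ and the pair $(i,v_i(A))$ solves

$$
\min_{l\le M}\ \min_{v\in C_l}\ \|Av\|^2+\psi_l(v). \tag{2}
$$

A selector is *minimizing* if, for every number of rows above $k$, it almost surely returns the optimal cell of least index.

Consider minimization over finitely many polyhedra whose affine hulls avoid the origin, each with its own convex quadratic penalty. This is of the form (2): take the $C_i$ to be all their faces and the $F_i$ to be the affine hulls of those faces. A minimizer lies in the relative interior of some face, so it is the fit of that cell. Best-subset selection under any cardinality or token budget is an example.

## 3 Exact laws after support search

### 3.1 Deleting directions orthogonal to the residual

Fix a cell $i$, and let the current matrix $A$ have $n\ge k_i+2$ rows. Let the columns of $N$ be a basis for the directions of $F_i$, and let $t^\top Qt$ be the quadratic part of $\psi_i$ in these coordinates. Put

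$$
y=Av_i(A),\qquad H=AN(N^\top A^\top AN+Q)^{-1}N^\top A^\top,
$$

with $H=0$ if $k_i=0$. One *deletion step* has three parts:

1. Draw $\theta$ from the unit sphere of $y^\perp$, with density proportional to $1-\theta^\top H\theta$.
2. Draw a uniform orthogonal matrix $O$ with last row $\theta^\top$, and keep the first $n-1$ rows of $OA$.
3. Record the normalizing constant of the density,

$$
\alpha=1-\frac{\operatorname{tr}H-y^\top Hy/\|y\|^2}{n-1}\in(0,1].
$$

The deleted row annihilates $v_i(A)$. The first-order condition is therefore unchanged, and the step preserves both the fit and its sketched norm.

Start from the $m$-row sketch and take $j$ steps for the selected cell $I$. Let $A^{(j)}$ be the result and $\omega_j$ the product of the recorded constants. Define the observable *survival weight*

$$
W_j=\omega_j\,\mathbf 1\{\mathsf s(A^{(j)})=I\}.
$$

The rerun $\mathsf s(A^{(j)})$ starts from scratch and keeps the same penalties. If $\psi_I$ is constant, then $H$ is a projection of rank $k_I$ and $Hy=0$, so

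$$
\omega_j=\prod_{l=1}^j\Big(1-\frac{k_I}{m-l}\Big). \tag{3}
$$

Finally, set

$$
\mu_{m,j}=\mathbb E\chi_m^{-j}=\frac{\Gamma((m-j)/2)}{2^{j/2}\,\Gamma(m/2)}=\frac1{\mathbb E\chi_{m-j}^{j}} .
$$

**Theorem 3.1 (Selected-residual law after search).** *For every menu, every selector, every integer $1\le j<m-k$ and every measurable $f\ge0$,*

$$
\mathbb E_m\big[W_j\,T^{-j/2}f(I,\widehat v,T)\big]\le\mu_{m,j}\,\mathbb E_{m-j}f(I,\widehat v,T). \tag{4}
$$

*For a minimizing selector, (4) is an equality, $T$ is stochastically at most $\chi^2_m$, and*

$$
\mathbb E_mT^{j/2}=\rho_{m,j}\,\mathbb E\chi_m^j\quad\text{for every integer }j\ge1,\qquad\text{where }\rho_{m,j}:=\mathbb E_{m+j}W_j . \tag{5}
$$

*These moments determine the law of $T$.*

**The fixed-support case.** With one unconstrained, unpenalized cell, every rerun agrees. Equation (3) gives

$$
\rho_{m,j}=\prod_{l=0}^{j-1}\Big(1-\frac{k}{m+l}\Big)=\frac{\Gamma(m-k+j)\,\Gamma(m)}{\Gamma(m-k)\,\Gamma(m+j)} . \tag{6}
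$$

By the duplication formula, (5) then equals $\mathbb E(XB)^{j/2}$, which recovers (1). More generally, suppose all cells have dimension $k$ and constant penalties. Then

$$
\mathbb E_mT^{j/2}=\mathbb P_{m+j}\{\mathsf s(A^{(j)})=I\}\cdot\mathbb E(XB)^{j/2}. \tag{7}
$$

Thus search multiplies each moment of the product law by a survival probability. The law necessarily depends on the menu, but only through probabilities of observable events.

**Why the menu size disappears.** After weighting by $\omega_jT^{-j/2}/\mu_{m,j}$, the deleted sketch of any one cell is an ordinary Gaussian sketch with $m-j$ rows. This distribution is the same for all cells. Under it, the events $\{\mathsf s=i\}$ are disjoint, so summing over the cells costs nothing.

### 3.2 When accuracy and coverage survive a search

Let $q_{m,\delta}$ and $h_{m,k,\delta}$ be the lower $\delta$-quantiles of $\chi_m^2$ and $T_{m,k}$. The *uncorrected* endpoint is $\|A\widehat v\|^2/q_{m,\delta}$. The *affine* endpoint of PSC is $\|A\widehat v\|^2/h_{m,k,\delta}$.

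**Theorem 3.2 (Necessary and sufficient thresholds).** *Consider any sequence of menus with minimizing selectors, with $m\to\infty$.*

*(a) $\|P\widehat v\|/\|\widehat v\|\to1$ in probability if and only if $\rho_{m,1}\to1$.*

*(b) Uncorrected coverage tends to $1-\delta$ for all $\delta\in(0,1)$ if and only if $\rho_{m,\lceil\sqrt m\rceil}\to1$. It tends to zero for all $\delta$ if and only if $\rho_{m,\lceil\sqrt m\rceil}\to0$.*

*(c) If $\rho_{m,\lceil t\sqrt{2m}\rceil}\to r(t)$ for all $t>0$, then $\sqrt{m/2}\,\log(T/m)$ converges in law to a variable $Z\in[-\infty,\infty)$ characterized by $\mathbb Ee^{tZ}=r(t)e^{t^2/2}$.*

*(d) In the setting of (7), let $m-k\to\infty$. The affine endpoint has coverage tending to $1-\delta$ for all $\delta$ if and only if the survival probability in (7) tends to one for every sequence $j=O(\sqrt{m-k})$.*

Accuracy therefore requires stability under one deletion, while uncorrected coverage requires stability under $\sqrt m$ deletions. Substituting (6) gives the thresholds $k=o(m)$ and $k=o(\sqrt m)$ of PSC. If $k/\sqrt m\to c$, then $r(t)=e^{-\sqrt2ct}$ and $Z\sim N(-\sqrt2c,1)$, which gives its limiting coverage formula.

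## 4 Certificates from the selection sketch

### 4.1 Rerun the selector on a smaller sketch

**Theorem 4.1 (Certificate for every selector).** *Fix weights $\pi_j\ge0$, $1\le j<m-k$, with sum at most one. Define*

$$
U_\delta=\|A\widehat v\|^2\,\min_j\Big(\frac{\mu_{m,j}}{\delta\,\pi_jW_j}\Big)^{2/j}, \tag{8}
$$

*where a zero denominator gives $+\infty$. For every menu and selector, $\mathbb P_m\{R\le U_\delta\}\ge1-\delta$. The same holds if each $W_j$ is averaged over a fixed number of deletion runs.*

The probability is over the sketch and the deletions. No gradient is recomputed, and $M$ does not appear.

For example, take $m=512$, preset weights, $\delta=.05$ and $\pi_{64}=1$. If the one rerun returns the same coreset, (8) is about $1.175\,\|P\widehat v\|^2$, however many supports were searched. The factor for a vector fixed in advance is about $1.112$.

For minimizing selectors, one rerun has an exact worst-case calibration.

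**Theorem 4.2 (Sharp product law for a rerun).** *Let $1\le j<m$ and $h>0$. Let $X_m\sim\chi_m^2$ and $B_j\sim\mathrm{Beta}(j/2,1)$ be independent. Then*

$$
\sup\ \mathbb E_m\big[W_j\mathbf 1\{T\le h\}\big]=\mathbb P\{X_mB_j\le h\}. \tag{9}
$$

*The supremum is over all $d$, all menus with $k<m-j$, and all minimizing selectors. It is already approached by menus of points with constant penalties.*

For a menu of points, $W_j$ is the indicator that the rerun agrees. Let $h$ be the $\delta$-quantile of $X_mB_j$. Reporting $\|A\widehat v\|^2/h$ on agreement, and $+\infty$ otherwise, is then a certificate, and no larger $h$ works for all menus. In the worst case, an unlimited search costs exactly one beta factor. Since $\log B_j$ is of order $1/j$, this cost is negligible next to the chi-square fluctuation once $j\gg\sqrt m$.

### 4.2 The price follows the actual optimism

In this subsection the selector is minimizing and each penalty is constant. Weight constraints and support-dependent costs are allowed. Put $\nu=m-k$ and $\Lambda_{n,\ell}(t)=\log\mathbb ET_{n,\ell}^{t/2}$. Define

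$$
\gamma_j=-\frac1j\log\mathbb E_{m-j}\Big[T^{j/2}e^{-\Lambda_{m-j,k_I}(j)}\Big],\qquad \gamma=\max_{1\le j\le\sqrt\nu}\gamma_j . \tag{10}
$$

We call $\gamma$ the *search optimism*. It is the logarithmic underestimation of the residual norm, measured in $L^j$ at nearby sketch sizes, that remains after correcting for the $k_I$ fitted directions. It is zero for a single affine family.

The *dyadic design* takes $j_0$ to be the largest power of two not exceeding $\sqrt\nu$. It gives each integer depth $j_0/2^r$, $r\ge0$, the weight $1/((r+1)(r+2))$. It needs at most $1+\frac12\log_2m$ reruns and no knowledge of $\gamma$.

**Theorem 4.3 (Adaptation).** *For $1\le j\le\nu/2-1$ and $0<\eta<1$, with probability at least $1-\eta-j\gamma_j$,*

$$
\log\frac{U_\delta}R\le4\sqrt{\frac{\log(1/\eta)}\nu}+\frac{2(j+1)}\nu+\frac2j\log\frac1{\delta\pi_j}. \tag{11}
$$

*For the dyadic design, if $\delta$ is fixed, $\nu\to\infty$ and $\gamma\to0$, then*

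$$
\Big(\log\frac{U_\delta}R\Big)_+=O_{\mathbb P}\Big(\nu^{-1/2}+\gamma\log\log(16+\gamma\sqrt\nu)\Big). \tag{12}
$$

The first term is the order of the exact fixed-support correction. The next result bounds the second. Below, $c$ and $C$ are absolute positive constants.

**Proposition 4.4 (Size of the search optimism).** *Let $\nu\ge25$.*

*(a) If $\log(2M)\le\nu/16$, then $\gamma\le4\sqrt{\log(2M)/\nu}$.*

*(b) Suppose the penalties vanish, and that some feasible $v_*$ and some $\beta\ge1$ satisfy*

$$
\|v-v_*\|^2\le\beta\,(\|v\|^2-\|v_*\|^2)\qquad\text{for all }v\in\textstyle\bigcup_iC_i . \tag{13}
$$

*Put $D=k+\log(Mm)$. If $D\le cm/\beta^2$, then $\gamma\le C\beta D/m$.*

Condition (13) is the usual Bernstein condition (Bartlett & Mendelson, 2006). It holds with $\beta=1$ if $v_*$ is also shortest in the convex hull of the feasible set. The certificate does not need to know whether it holds.

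Up to the iterated logarithm, part (a) says that rerunning matches the union-bound rate in the worst case. For bounded $\beta$, part (b) improves that rate from $\sqrt{\log M/m}$ to $m^{-1/2}+(k+\log M)/m$. In that case a search over $e^{\sqrt m}$ supports, each of size at most $\sqrt m$, is certified at the fixed-vector rate.

A term linear in $\gamma$ cannot be avoided.

**Proposition 4.5 (Lower bound).** *Let $m\ge25$ and $m^{-1/2}\le\varepsilon\le c$. There is a class of unpenalized menus of points, each with $\gamma\le C\varepsilon$, with the following property. Let $U$ be computed from the sketched points and independent randomness, with coverage at least $11/12$ throughout the class. Then $\mathbb P\{U\ge(1+\varepsilon)R\}\ge1/4$ for some menu in the class.*

Table 1: **Routes to a certificate.** Overshoot is the order of $\log(U/R)$ at fixed risk, when it is small.

| Method | Selection covered | Fresh rows | Overshoot |
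|---|---|---|---|
| Affine correction (PSC) | One fixed family | None | $\nu^{-1/2}$ |
| Equal-risk union bound (PSC) | Any choice among $M$ affine fits | None | $\sqrt{\log(2M)/\nu}$ |
| Independent audit (PSC) | Any residual | $m_a$ | $m_a^{-1/2}$ |
| Rerun certificate (8) | Any selector of cells | None | $\nu^{-1/2}+\gamma$, up to $\log\log$, in the setting of Theorem 4.3 |

## 5 Related work

**Exact theory for sketched regression.** The closest work is PSC, which poses the certification problem and proves (1), using regression laws of Ahfock et al. (2021) and Browne & Andrews (2024). It also computes the coverage lost in a search over orthonormal vectors. Epperly & Webber (2026) give exact mean errors and minimax embeddings for sketch-and-solve on one linear model. Bellec (2023) estimates out-of-sample error at the parametric rate for convex estimators under Gaussian design. Theorem 3.1 covers nonconvex search with arbitrary correlations between candidates.

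**Inference after search.** For fixed designs, Tibshirani (2015) and Mikkelsen & Hansen (2018) express the degrees of freedom of discontinuous estimators through boundary terms. Tian (2020) estimates prediction error after model search by randomization. Intervals for a winner's mean can adapt to the competition (Andrews et al., 2024; Zrnic & Fithian, 2024). They use a known or estimable noise covariance, or known tail bounds. Here the Gram matrix of the gradients is unknown, and its rank may far exceed $m$.

**Sources of the method.** Certifying a learner by reproducing its output from part of the data is the idea of sample compression (Littlestone & Warmuth, 1986; Campi & Garatti, 2023). Equation (5) resembles the identities of Efron (1965) and Buchta (2005), which relate volume moments of a random convex hull to vertex counts in a larger sample. Deleting a row with probability proportional to one minus its leverage is reverse iterative volume sampling (Dereziński & Warmuth, 2018). Rotating the data before leaving out a row goes back to Golub et al. (1979). Lemma A.1 is a computation of Kac–Rice type, and Theorem 4.1 averages e-values (Vovk & Wang, 2021). The new ingredient is deletion orthogonal to the residual, together with its exact change of measure.

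## 6 Discussion and conclusion

The fixed-support product law is one case of an identity that holds after nonconvex search. Fitting weights contributes the factor $\omega_j$, and choosing a support contributes the event that a rerun agrees. Both can be observed from the selection sketch.

The results have four limits. The sketch must be Gaussian. Equality and the width bounds require a minimizing selector, so for a greedy rule the certificate is valid but may be infinite. The deployed weights must be the fit of their cell, so a normalization must be imposed as a constraint and not applied afterwards. Finally, we do not know whether the iterated logarithm in (12) is necessary.

## A Complete proofs

### A.1 One deletion step

Fix one cell $(F,\psi)$. Write $v(A)$ for its fit and $T(A)=\|Av(A)\|^2/\|v(A)\|^2$. Let $\mathcal G_n$ be the open set of $n\times d$ matrices that are injective on $\operatorname{span}F$. The fit is continuous on $\mathcal G_n$.

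Let $n\ge\dim F+2$ and $A\in\mathcal G_n$. Deleting $\theta\perp y$ destroys injectivity only if $\theta\in y^\perp\cap A(\operatorname{span}F)$. This subspace has dimension $\dim F\le n-2$, so it is null in the sphere of $y^\perp$. Hence the output $A'$ of a deletion step almost surely lies in $\mathcal G_{n-1}$, with $v(A')=v(A)$ and $T(A')=T(A)$.

**Lemma A.1.** *If $A$ is standard Gaussian with $n\ge\dim F+2$ rows, then for every measurable $\varphi\ge0$,*

$$
\mathbb E_n\big[\alpha\,T(A)^{-1/2}\varphi(A')\big]=\mu_{n,1}\,\mathbb E_{n-1}\varphi(A).
$$

*Proof.* Let $O$ be Haar orthogonal and independent of $A$, with last row $\theta^\top$. Let $B$ be the first $n-1$ rows of $OA$ and $a^\top$ its last row. Then $B$ and $a$ are independent and standard Gaussian. For a continuous $g$ with compact support in $\mathcal G_{n-1}\times\mathbb R^d$, define

$$
J_\epsilon=\frac1{2\epsilon}\,\mathbb E\big[g(B,a)\,\|v(B)\|\,\mathbf 1\{|a^\top v(B)|\le\epsilon\}\big].
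$$

We compute its limit as $\epsilon\downarrow0$ in two ways.

**Conditioning on $B$.** The variable $a^\top v(B)$ is $N(0,\|v(B)\|^2)$. It is independent of $a_\perp$, the projection of $a$ onto $v(B)^\perp$. The conditional version of $J_\epsilon$ is bounded by $\|g\|_\infty/\sqrt{2\pi}$. Dominated convergence gives

$$
J_\epsilon\to(2\pi)^{-1/2}\,\mathbb Eg(B,a_\perp). \tag{14}
$$

**Conditioning on $A$.** Put $K=N^\top B^\top BN+Q\succ0$ and $x=N^\top a$. Write $v(A)=v(B)+Nz$. The first-order condition reads $Kz+x\,a^\top v(A)=0$, so

$$
a^\top v(B)=(1+x^\top K^{-1}x)\,a^\top v(A).
$$

Also $a^\top v(A)=\theta^\top y$ and $\theta^\top H\theta=x^\top(K+xx^\top)^{-1}x$. The Sherman–Morrison formula gives the leave-one-out identity

$$
a^\top v(B)=\frac{\theta^\top y}{1-\theta^\top H\theta}.
$$

With $t=\theta^\top y/\|y\|$, the event in $J_\epsilon$ is therefore $|t|\le\epsilon(1-\theta^\top H\theta)/\|y\|$.

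Given $A$, the variable $t$ has density

$$
\kappa_n(1-t^2)^{(n-3)/2},\qquad \kappa_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)} .
$$

The law of $O$ given $t$ is obtained from its law at $t=0$ by rotating the plane of $\theta$ and $y$ through the angle $\arcsin t$. Use this coupling and substitute $t=\epsilon u/\|y\|$. For almost every $u\in[-1,1]$, the indicator tends to $\mathbf 1\{|u|\le1-\theta^\top H\theta\}$, evaluated at $t=0$. The function $g(B,a)\|v(B)\|$, extended by zero, is bounded and continuous. At $t=0$ we have $v(B)=v(A)$.

On the support of $g$, we have $\|y\|\ge\|Bv(A)\|\ge c_g$ for some $c_g>0$, by compactness and because $0\notin F$. So the conditional version of $J_\epsilon$ is uniformly bounded for $\epsilon\le c_g/2$. Dominated convergence yields

$$
J_\epsilon\to\kappa_n\,\mathbb E^0\big[(1-\theta^\top H\theta)\,T(A)^{-1/2}g(B,a)\big], \tag{15}
$$

where under $\mathbb E^0$ the matrix $A$ is Gaussian and $\theta$ is uniform on the sphere of $y^\perp$.

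**Comparison.** The limits (14) and (15) define Radon measures on $\mathcal G_{n-1}\times\mathbb R^d$ that agree on continuous functions of compact support. They are therefore equal, and we may take $g(B,a)=\varphi(B)$. Now $(2\pi)^{-1/2}/\kappa_n=\mu_{n,1}$, and $1-\theta^\top H\theta$ is $\alpha$ times the sampling density of the deletion step. ∎

### A.2 Proof of Theorem 3.1

**Iteration.** Run a deletion chain for every cell $i$, whether selected or not. Denote its output, weight and ratio by $A_i^{(j)}$, $\omega_{i,j}$ and $T_i$. The ratio is constant along the chain, and $\mu_{m,1}\mu_{m-1,j-1}=\mu_{m,j}$. Apply Lemma A.1 to the conditional expectation of the last $j-1$ steps. Induction on $j$ gives

$$
\mathbb E_m\big[\omega_{i,j}T_i^{-j/2}\varphi(A_i^{(j)})\big]=\mu_{m,j}\,\mathbb E_{m-j}\varphi(A). \tag{16}
$$

The weight on the left is strictly positive, so $A_i^{(j)}$ almost surely avoids any given null set. Take $\varphi(B)=\mathbf 1\{\mathsf s(B)=i\}f(i,v_i(B),T_i(B))$ and sum over $i$:

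$$
\sum_i\mathbb E_m\Big[\omega_{i,j}T_i^{-j/2}\,\mathbf 1\{\mathsf s(A_i^{(j)})=i\}\,f(i,v_i(A),T_i)\Big]=\mu_{m,j}\,\mathbb E_{m-j}f(I,\widehat v,T). \tag{17}
$$

Inserting $\mathbf 1\{\mathsf s(A)=i\}$ into the $i$th term can only decrease the left side. This proves (4).

**Equality.** Let the selector be minimizing. We show that, almost surely, $\mathsf s(B)=i$ implies $\mathsf s(A)=i$, where $B=A_i^{(j)}$. We have $A^\top A=B^\top B+E^\top E$, where the deleted rows $E$ satisfy $Ev_i(A)=0$. Passing from $B$ to $A$ lowers no objective value in (2) and leaves that of $(i,v_i(A))$ unchanged. So $i$ is optimal for $A$, and the two minimum values agree.

Suppose some $l<i$ were optimal for $A$. Then $Ev_l(A)=0$, since otherwise $v_l(A)$ would beat the minimum for $B$. The first-order condition on $F_l$ gives $v_l(B)=v_l(A)$. Thus $l$ is optimal for $B$, contradicting $\mathsf s(B)=i$. The inserted indicators are therefore redundant, and (4) is an equality. Applying it with $m+j$ rows and $f=T^{j/2}$ gives (5).

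**Domination.** Fix $t>0$. By coercivity, some feasible pair $(l_*,v_*)$ minimizes $t\|v\|^2+\psi_l(v)$. This pair is deterministic. Combining its optimality with that of $(I,\widehat v)$ in (2) gives

$$
\|A\widehat v\|^2-t\|\widehat v\|^2\le\|Av_*\|^2-t\|v_*\|^2 .
$$

Hence $\mathbb P\{T>t\}\le\mathbb P\{\chi^2_m>t\}$. In particular $\sqrt T$ has a finite moment generating function, so its integer moments determine its law. ∎

### A.3 Affine moments and proof of Theorem 3.2

By (1) and the duplication formula, for real $t>-(n-\ell)$,

$$
e^{\Lambda_{n,\ell}(t)}=2^{-t/2}\,\frac{\Gamma(n-\ell+t)}{\Gamma(n-\ell)}\,\frac{\Gamma((n+1)/2)}{\Gamma((n+1+t)/2)} . \tag{18}
$$

For $x>1$ we have $1/x\le(\log\Gamma)''(x)\le1/(x-1)$. Thus $\Lambda''_{n,\ell}(t)\le1/(n-\ell+t-1)$ whenever the denominator is positive. Taylor's formula at zero gives, for $s>0$ and $0<t<n-\ell-1$,

$$
\frac{\Lambda_{n,\ell}(s)}s+\frac{\Lambda_{n,\ell}(-t)}t\le\frac{s+t}{2(n-\ell-t-1)} . \tag{19}
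$$

The same bounds show that, as $\nu=m-k\to\infty$,

$$
\Lambda_{m,k}''(t)=(1+o(1))\Big(\frac1\nu-\frac1{2m}\Big)\quad\text{uniformly for }0\le t=O(\sqrt\nu). \tag{20}
$$

**Part (a).** Couple the variables so that $\sqrt T\le\chi_m$. By (5), $\mathbb E(\chi_m-\sqrt T)=(1-\rho_{m,1})\mathbb E\chi_m$. The claim follows because $\chi_m/\sqrt m\to1$ in $L^2$, which also makes $(\chi_m-\sqrt T)/\sqrt m$ uniformly integrable.

**Part (c).** Put $Z_m=\sqrt{m/2}\,\log(T/m)$. Use (5), (20) with $k=0$, and $\mathbb E\log\chi_m=\frac12\log m+O(1/m)$. They give

$$
\mathbb Ee^{tZ_m}=\rho_{m,j}\,e^{t^2/2+o(1)},\qquad t=j/\sqrt{2m}, \tag{21}
$$

uniformly for bounded $t$ of this form. Since $\rho_{m,2j}\le1$, the variables $e^{tZ_m}$ are uniformly integrable.

Every subsequence therefore has a further subsequence on which $Z_m\Rightarrow Z\in[-\infty,\infty)$. Along it, $\mathbb Ee^{t_mZ_m}\to\mathbb Ee^{tZ}$ whenever $t_m=j_m/\sqrt{2m}\to t>0$. By uniqueness of Laplace transforms, these limits determine the law of $Z$ on $\mathbb R$, and hence also its mass at $-\infty$. This proves (c).

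**Part (b).** Uncorrected coverage equals $\mathbb P\{Z_m\ge\Phi^{-1}(\delta)+o(1)\}$, where $\Phi$ is the standard normal distribution function. It tends to $1-\delta$ for all $\delta$ exactly when $Z_m\Rightarrow N(0,1)$. It tends to zero for all $\delta$ exactly when $Z_m\to-\infty$ in probability.

By domination, every subsequential limit can be coupled so that $Z\le Z^0\sim N(0,1)$. By (21), along that subsequence,

$$
\rho_{m,\lceil\sqrt m\rceil}\to\mathbb Ee^{Z/\sqrt2}\big/\mathbb Ee^{Z^0/\sqrt2}.
$$

This ratio is one exactly when $Z=Z^0$ almost surely. It is zero exactly when $Z=-\infty$ almost surely.

**Part (d).** Set $\sigma^2=\Lambda_{m,k}''(0)$, which is of order $1/\nu$, and redefine $Z_m=(\frac12\log T-\Lambda_{m,k}'(0))/\sigma$. By (7) and (20), equation (21) holds with $t=j\sigma$ and with the survival probability in place of $\rho_{m,j}$.

If these probabilities tend to one for all $j=O(\sqrt\nu)$, the argument for (c) gives $Z_m\Rightarrow N(0,1)$. The converse follows from uniform integrability. The case of a single cell shows that the standardized quantile $h_{m,k,\delta}$ tends to $\Phi^{-1}(\delta)$. So $Z_m\Rightarrow N(0,1)$ is equivalent to the stated coverage. ∎

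### A.4 Coverage and the sharp product law

*Proof of Theorem 4.1.* Equation (4) with $f=1$ shows that $\sum_j\pi_jW_jT^{-j/2}/\mu_{m,j}$ has mean at most one. If $R>U_\delta$, one of its terms exceeds $1/\delta$. Markov's inequality proves the claim. Averaging $W_j$ over deletion runs does not change the mean. ∎

*Proof of Theorem 4.2.* Put $n=m-j$. Equality in (4), followed by domination, gives

$$
\mathbb E_m[W_j\mathbf 1\{T\le h\}]=\mu_{m,j}\,\mathbb E_n[T^{j/2}\mathbf 1\{T\le h\}]\le\mu_{m,j}\,\mathbb E\min(\chi_n^2,h)^{j/2}. \tag{22}
$$

Multiplying the $\chi_n^2$ density by $\mu_{m,j}x^{j/2}$ gives the $\chi_m^2$ density. The right side of (22) therefore equals $\mathbb E\min\{1,(h/X_m)^{j/2}\}$, which is $\mathbb P\{X_mB_j\le h\}$.

For sharpness, fix $0<s<\sqrt h$ and let $p\to\infty$. Take a finite $1/p$-net of the ball of radius $p^{1/4}$ in $\mathbb R^p$. For each $z$ in the net, include the point $(1,z/\sqrt p)\in\mathbb R^{1+p}$ with penalty $2s\|z\|$. The norms of these points tend to one uniformly. Writing $A=[g,\sqrt p\,K]$, the objective is

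$$
\|g+Kz\|^2+2s\|z\|,
$$

and $KK^\top\to I_n$ in probability.

The function $\Psi(x)=\|g+x\|^2+2s\|x\|$ has minimizer $x_*=-(1-s/\|g\|)_+\,g$. It satisfies $\Psi(x)\ge\Psi(x_*)+\|x-x_*\|^2$. The net point nearest to $K^\top(KK^\top)^{-1}x_*$ has objective $\Psi(x_*)+o_{\mathbb P}(1)$. So the selected point has $\|\widehat z\|=O_{\mathbb P}(1)$, and

$$
\Psi(K\widehat z)\le\Psi(x_*)+o_{\mathbb P}(1)+2s(\|K\|-1)_+\|\widehat z\|=\Psi(x_*)+o_{\mathbb P}(1).
$$

Hence $K\widehat z-x_*\to0$ in probability. Since $\|g+x_*\|=\min(\|g\|,s)$, we get $T\Rightarrow\min(\chi_n^2,s^2)$ under $\mathbb P_n$. The middle term of (22) tends to $\mu_{m,j}\mathbb E\min(\chi_n^2,s^2)^{j/2}$. Now let $s\uparrow\sqrt h$. ∎

### A.5 Width of the certificate

*Proof of Theorem 4.3.* Apply the equality in (4) to a single cell, once with $f=1$ and once with $f=T^{j/2}$. The deterministic weight (3) then satisfies

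$$
\omega_j/\mu_{m,j}=e^{-\Lambda_{m,k_I}(-j)}=e^{\Lambda_{m-j,k_I}(j)} .
$$

For the whole menu, take $f=T^{j/2}/\omega_j$, which is a function of $(I,T)$. This gives

$$
\mathbb P_m\{\mathsf s(A^{(j)})=I\}=e^{-j\gamma_j}\ge1-j\gamma_j .
$$

The same identity with $m+l$ rows and depth $l$ shows that $\mathbb E_m[T^{l/2}e^{-\Lambda_{m,k_I}(l)}]\le1$ for every integer $l\ge1$. By Markov's inequality, with probability at least $1-\eta$,

$$
\tfrac12\log T\le\frac{\Lambda_{m,k_I}(l)+\log(1/\eta)}l .
$$

When the rerun at depth $j$ agrees, (8) gives

$$
\tfrac12\log(U_\delta/R)\le\tfrac12\log T+\frac{\Lambda_{m,k_I}(-j)+\log(1/(\delta\pi_j))}j .
$$

On both events, (19) and $\nu-j-1\ge\nu/2$ imply

$$
\log\frac{U_\delta}R\le\frac{2(l+j)}\nu+\frac2l\log\frac1\eta+\frac2j\log\frac1{\delta\pi_j}.
$$

Taking $l=\lceil\sqrt{\nu\log(1/\eta)}\rceil$ proves (11).

For (12), fix $\eta$. Eventually $\gamma\le\eta$, so there is a largest dyadic depth $j=j_0/2^r$ with $j\gamma\le\eta$. If $r=0$, then $1/j\le2/\sqrt\nu$ and $\pi_j=1/2$. Otherwise $1/j<2\gamma/\eta$ and $2^r<2\gamma\sqrt\nu/\eta$, while $\log(1/\pi_j)\le2\log(r+2)$. In either case (11) gives the stated order with probability at least $1-2\eta$. ∎

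*Proof of Proposition 4.4.* Fix $j\le\sqrt\nu$ and work with $n=m-j$ rows.

(a) Put $Y_i=\Lambda_{n,k_i}(j)/j-\frac12\log T_i$, where $T_i$ has the law of $T_{n,k_i}$. Take $t=\sqrt{\nu\log(2M)}\le\nu/4$, and note that $j+1\le\nu/4$. Jensen's inequality and (19) give

$$
\gamma_j\le\mathbb EY_I\le\frac1t\log\sum_i\mathbb Ee^{tY_i}\le\frac{\log M}t+\frac{t+j}\nu\le4\sqrt{\frac{\log(2M)}\nu}.
$$

(b) Rescale so that $\|v_*\|=1$. The singular values of an $n\times\ell$ standard Gaussian matrix, $\ell\le n$, lie within $\sqrt\ell+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to the $M$ spaces $\operatorname{span}(F_i\cup\{v_*\})$, each of dimension at most $k+2$. Outside an event $\mathcal B$ of probability at most $m^{-2}$, any two vectors in the same space satisfy

$$
\big|\langle Ax,Ax'\rangle/n-\langle x,x'\rangle\big|\le\epsilon\|x\|\|x'\|,\qquad\epsilon=C_1\sqrt{D/m}.
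$$

Choose $c$ small enough that $\epsilon\beta\le1/2$ and $20\beta\epsilon^2\le1/2$.

Write $u=\widehat v-v_*$, $\Delta=\|\widehat v\|^2-1\ge0$ and $T_*=\|Av_*\|^2$. Off $\mathcal B$ we have $T_*\ge n/2$. Optimality and (13) give

$$
0\ge\frac{\|A\widehat v\|^2-T_*}n\ge\Delta-\epsilon(2\|u\|+\|u\|^2)\ge\frac\Delta2-2\epsilon\sqrt{\beta\Delta}\ge-2\beta\epsilon^2 .
$$

Hence $\Delta\le16\beta\epsilon^2$, and

$$
\frac T{T_*}\ge\frac{1-4\beta\epsilon^2}{1+16\beta\epsilon^2}\ge1-20\beta\epsilon^2 .
$$

Let $\widetilde{\mathbb P}$ have density $T_*^{j/2}/\mathbb E\chi_n^j$ with respect to $\mathbb P_n$. Cauchy–Schwarz and the bound $\Lambda_{n,0}''\le1/(n-1)$ on $[0,\infty)$ give

$$
\widetilde{\mathbb P}(\mathcal B)\le m^{-1}e^{j^2/(2(n-1))}\le C_2/m .
$$

By (6), $\Lambda_{n,k_i}(j)\le\Lambda_{n,0}(j)$. Therefore

$$
e^{-\gamma_j}\ge\big(\widetilde{\mathbb E}(T/T_*)^{j/2}\big)^{1/j}\ge\widetilde{\mathbb E}(T/T_*)^{1/2}\ge(1-20\beta\epsilon^2)(1-C_2/m).
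$$

Since $\log m\le D\le cm$, a small $c$ also ensures $C_2/m\le1/2$. Taking logarithms finishes the proof. ∎

### A.6 Proof of Proposition 4.5

**Construction.** Take $M$ points along distinct coordinate axes. Each is *long*, with squared norm $1$, or *short*, with squared norm $1/(1+\varepsilon)$. The class consists of all $2^M$ labelings, and the selector minimizes the sketched norm.

Draw the labels independently from a common prior. The sketched points are then independent. Given a point's squared sketched norm $x$, the posterior odds that it is short are proportional to $e^{-\varepsilon x/2}$. Set $x_0=(m-2)/(1+6\varepsilon)$, and choose the prior so that these odds equal $e^{\varepsilon(x_0-x)/2}$. Let $\mathsf F$ be the marginal distribution function of $x$, and take $M=\lceil2/\mathsf F(x_0)\rceil$.

**Small optimism.** We have $\mathsf F(x_0)\ge\mathbb P\{\chi_m^2\le x_0\}$. Put $b=x_0/m\in[1-8\varepsilon,1)$. The law of $b\chi_m^2$ gives $[0,x_0]$ probability at least $1/2$, because the chi-square median is below its mean. Its Kullback–Leibler divergence from $\chi_m^2$ is $\frac m2(b-1-\log b)\le Cm\varepsilon^2$. Data processing gives

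$$
\tfrac12\log(1/\mathsf F(x_0))\le Cm\varepsilon^2+\log2 .
$$

Since $m\varepsilon^2\ge1$, it follows that $\log(2M)\le C'm\varepsilon^2$. For small $c$, Proposition 4.4(a) yields $\gamma\le C''\varepsilon$ for every labeling.

**An ambiguous winner.** On $(0,x_0]$, both conditional densities of $x$ have logarithmic derivative at least

$$
\frac{m-2}{2x_0}-\frac{1+\varepsilon}2=\frac{5\varepsilon}2 .
$$

With $t=2\log2/\varepsilon$, this gives $\mathsf F(x_0-t)\le\mathsf F(x_0)/32$. Let $\mathcal E$ be the event that the smallest squared sketched norm lies in $[x_0-t,x_0]$. Because $2\le M\mathsf F(x_0)\le3$,

$$
\mathbb P(\mathcal E)\ge1-e^{-2}-3/32>3/4 .
$$

On $\mathcal E$, the posterior odds that the winner is short lie in $[1,2]$. The winner is thus long with posterior probability at least $1/3$, and short with posterior probability at least $1/2$.

A long winner with $U<1$ is a coverage failure. Hence $\frac13\mathbb P(\mathcal E,\,U<1)\le\frac1{12}$, and so $\mathbb P(\mathcal E,\,U\ge1)\ge\frac12$. With probability at least $1/4$, therefore, the winner is short and $U\ge1=(1+\varepsilon)R$. This probability is an average over labelings, so some labeling attains it. ∎
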